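# The Number of Calibration Tests Needed for Label-Free Equal Opportunity in Multi-Class Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-processing can equalize true positive rates (TPRs) across groups without labeled data, provided that the $k$-class score is calibrated. Full calibration is out of reach for large $k$, so we ask how many calibration tests are enough. The tests are linear, fixed in advance, and passed exactly on each group, and the post-processor knows the score distribution. Let $\kappa\ge4$ bound the imbalance of base rates, and let $\epsilon<1/4$ be the accuracy that may be given up. When $\kappa/\epsilon$ exceeds a universal constant and $k\ge(\kappa/\epsilon)^{1.01}$, the answer is $k^{\Theta(\sqrt{\kappa/\epsilon})}$, for exact parity and for every tolerance up to $1/2$. The lower bound covers all choices of tests and post-processors. The upper bound requires a new post-processor: methods that optimize as if the score were Bayes optimal can have disparity close to one after $2^{\Omega(\sqrt k)}$ tests, even when $\kappa=4$.

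## 1 Introduction

Post-processing divides the work of building a fair classifier between two parties. A vendor with labeled data trains and calibrates a score function. A practitioner, who may have no labels, turns the scores into fair decisions. For *TPR parity*, the multi-class form of equal opportunity, the algorithm of [1] does the second job by treating the score as Bayes optimal. It returns a class-wise rescaled argmax, called a *tilting*, mixed with random assignments.

TPRs condition on the true label, so this guarantee depends on calibration. The analysis in [1] uses distribution calibration, or decision calibration with respect to all tiltings. Its experiments use the much cheaper one-vs.-all calibration. This leaves open how far the hypothesis can be weakened, for that algorithm or for any other.

We answer this question by counting the calibration tests that the vendor must enforce. We prove a lower bound for arbitrary families of tests, and give a post-processor that matches it up to a constant factor in the exponent when there are many classes.

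**Organization.** Section 2 defines the model. Section 3 gives the post-processor, and Section 4 proves the lower bounds. Proofs of the lemmas are in Appendices A and B.

### 1.1 Summary of Results

A family of tests is *sufficient* if passing it lets the practitioner guarantee TPR disparity at most $\alpha$, while losing at most $\epsilon$ accuracy compared with full calibration. This is required on all problems with base-rate imbalance at most $\kappa$ (Definitions 2.2 and 2.3).

**Theorem 1.1.** There are universal constants $c_1,C_1>0$ such that the following holds. Let $\alpha\in[0,1/2]$, $\kappa\ge4$, $\epsilon\in(0,1/4)$, and $\Lambda:=\kappa/\epsilon$. If $k\ge\Lambda\ge C_1$, then the size $N$ of the smallest $(\alpha,\kappa,\epsilon)$-sufficient family satisfies

$$(2k/\Lambda)^{c_1\sqrt\Lambda}\ \le\ N\ \le\ k^{C_1\sqrt\Lambda}.$$

Thus polynomially many tests suffice for fixed $\kappa$ and $\epsilon$, and the degree of the polynomial must grow as $\sqrt{\kappa/\epsilon}$.

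Call a classifier *plug-in optimal* if it would be a most accurate $\alpha$-fair classifier were the score Bayes optimal. The output of Algorithm 1 in [1] is an example. Such classifiers need far more tests.

**Corollary 1.2.** For every $\delta\in(0,1)$ there is $c_\delta>0$ such that the following holds for all large $k$. For every family of at most $2^{c_\delta\sqrt k}$ tests, there is a two-group problem with imbalance at most $4$ on which:

- the score is continuously distributed, is one-vs.-all calibrated on each group, and passes the tests;
- every plug-in optimal classifier, for every $\alpha$, has TPR disparity at least $1-\delta$.

Finally, for exact parity, tailoring the tests to the score distribution does not remove the cost. If the utility function is chosen after the tests, then $k^{\Omega(1/\sqrt\epsilon)}$ tests are still needed for small $\epsilon$ and large $k$, even for two identically distributed groups (Theorem 4.4).

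### 1.2 Related Work

**Fair Post-Processing.** Post-processing for error-rate parity goes back to Hardt et al. [7]. Multi-class methods more recent than [1] cover further criteria, with guarantees that depend on multicalibration error [17] or on the $L^1$ error of the score [19]. Other works give calibration conditions that suffice for downstream constrained decisions [4, 8]. These results analyze particular conditions. To our knowledge, none bounds the size of every sufficient condition from below.

**Multi-Class Calibration.** We use the weighted calibration framework of Gopalan et al. [6], which includes one-vs.-all [18] and decision calibration [20]. Gopalan, Hu, and Rothblum [5] show that auditing distribution calibration takes exponentially many samples, and that auditing decision calibration is hard under a complexity assumption. Those results leave open whether a different, cheaper notion could support fair post-processing. Our bound applies to every finite family and uses no complexity assumption. The closest model is that of Kiyani et al. [9], who characterize minimax decisions for a given family of tests, without fairness constraints.

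**Techniques.** The lower bound combines dual polynomials for OR [11, 14], moment matching for size-biased distributions [16], and Sherstov's pattern matrix method [13]. Klivans and Sherstov [10] proved a related $2^{\Omega(\sqrt k)}$ bound on the dimension of spaces that uniformly approximate all disjunctions. Here the post-processor need not approximate any prescribed function, and the tests must be passed exactly. The upper bound uses rank-dependent weights [12] and a classical extremal polynomial [15], also used in [2]. Its square-root saving was suggested by quantum minimum finding [3].

## 2 Preliminaries

A problem is a law $\mu$ of a score $S\in\Delta_k$ (the probability simplex), a group $A\in[m]$, and a label $Y\in[k]$. Its *calibrated twin* $\mu^\circ$ has the same marginal on $(S,A)$, but draws $Y$ from $S$. A label-free post-processor knows only this marginal, or equivalently $\mu^\circ$. As in [1], we consider only laws under which every group–class pair has positive probability.

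A *rule* $h$ consists of measurable maps $h_a:\Delta_k\to\Delta_k$, and predicts $\hat Y\sim h_A(S)$. Define

$$\mathrm{TPR}_a(h)_y:=\mathbb P(\hat Y=y\mid Y=y,A=a),\qquad \Delta_\mu(h):=\max_{a,a'}\|\mathrm{TPR}_a(h)-\mathrm{TPR}_{a'}(h)\|_\infty .$$

The rule is *$\alpha$-fair* under $\mu$ if $\Delta_\mu(h)\le\alpha$. For $v\in[0,1]^k$, its *utility* is $\mathbb E[v_Y\mathbb 1[\hat Y=Y]]$. Accuracy is the case $v=\mathbf 1$. We write $e_y$ for the $y$-th unit vector.

**Definition 2.1** (Tests). A *test* is a bounded measurable map $w:\Delta_k\to\mathbb R^k$. The law $\mu$ *passes* $w$ if

$$\mathbb E[\langle w(S),e_Y-S\rangle\mid A=a]=0\quad\text{for all }a.$$

A test has *order $r$* if $w(s)=\phi(s_T)e_y$ for some set $T\ni y$ of at most $r$ classes.

Passing all tests of order one is group-wise one-vs.-all calibration. The twin $\mu^\circ$ passes every test.

**Definition 2.2** (Imbalance). Let $p_y:=\mathbb E[S_y]$ and $p_{y|a}:=\mathbb E[S_y\mid A=a]$. The *imbalance* is $\sum_a\max_y p_y/p_{y|a}$.

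The imbalance equals $m$ when all groups have the same base rates.

**Definition 2.3** (Sufficiency). Given a family $\mathcal W$ of tests and a law of $(S,A)$, a rule is *certified $\alpha$-fair* if it is $\alpha$-fair under every $\mu$ that has this marginal and passes $\mathcal W$.

The family is *$(\alpha,\kappa,\epsilon)$-sufficient* if every law of $(S,A)$ with imbalance at most $\kappa$ admits a certified $\alpha$-fair rule whose accuracy under $\mu^\circ$ is within $\epsilon$ of the best $\alpha$-fair accuracy under $\mu^\circ$.

## 3 TPR Parity From Few Tests

**Theorem 3.1.** For every integer $r\ge2$, there is a family $\mathcal W_r$ of at most $(2kr^2)^r$ tests with the following property. For every law of $(S,A)$ with imbalance at most $\kappa$, every $\alpha\in[0,1]$, and every $v\in[0,1]^k$, there is a certified $\alpha$-fair rule whose utility is within $11\kappa/r^2$ of the best $\alpha$-fair utility under $\mu^\circ$. Its utility is the same under every $\mu$ with this marginal that passes $\mathcal W_r$.

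### 3.1 Replacing Tiltings by Polynomials

Let $\bar s_j$ be $s_j$ rounded down to the grid $\{0,1/r^2,\dots,1\}$. For each class $j$ and grid value $c$, define the feature $u_{j,c}(s):=s_j\mathbb 1[\bar s_j=c]$.

Let $\mathcal W_r$ consist of the tests $\phi(s)e_y$, where $\phi$ is a monomial of degree $r-1$ in the features. There are at most $k(k(r^2+1))^{r-1}\le(2kr^2)^r$ of them.

The features sum to one, so these monomials span all polynomials of degree at most $r-1$ in the features. Call a rule *polynomial* if all its coordinates lie in this span. If $\mu$ passes $\mathcal W_r$, then a polynomial rule gives $(A,Y,\hat Y)$ the same law under $\mu$ as under $\mu^\circ$. It therefore suffices to find a good polynomial rule under $\mu^\circ$.

**Lemma 3.2.** There is a polynomial $F$ of degree at most $r-1$, nondecreasing on $[0,1]$, with $F(0)=0$, $F(1)=1$, and $z(1-F(z))\le\pi^2/r^2$ for all $z\in[0,1]$.

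Given $\lambda\in\mathbb R^k_{\ge0}$, rank the classes by decreasing $\lambda_y\bar s_y$, breaking ties by index. Let $d^\lambda$ be the rounded tilting, which predicts the first class. Let $G_y(s)$ be the total score of the classes ranked before $y$, and define the *rank rule*

$$g^\lambda(s)_y:=F(G_y(s)+s_y)-F(G_y(s)).$$

These numbers are nonnegative, and their sum telescopes to one. The first class receives probability $F(s_y)$, so

$$s_y\,g^\lambda(s)_y\ge(s_y-\pi^2/r^2)\,d^\lambda(s)_y\quad\text{for all }y.\tag{1}$$

The rank rule is polynomial. To see this, let $G_{y,c}$ be the sum of the features $u_{j,c'}$, $j\ne y$, such that class $j$ with rounded score $c'$ precedes class $y$ with rounded score $c$. Then

$$g^\lambda_y=\sum_c\big(F(G_{y,c}+u_{y,c})-F(G_{y,c})\big),$$

because the terms with $c\ne\bar s_y$ vanish.

### 3.2 Restoring Parity

Rank rules change the TPRs by different amounts on different groups. We correct this by randomly relabeling their outputs.

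**Lemma 3.3.** Fix a problem and a rule $g$. Suppose that $t_1,\dots,t_m\in[0,1]^k$ satisfy $t_a\le\mathrm{TPR}_a(g)$ and $\|t_a-t_{a'}\|_\infty\le\alpha$ for all $a,a'$. Then there are row-stochastic matrices $B_a$ such that the rule $h_a:=B_a^\top g_a$ is $\alpha$-fair and $\mathrm{TPR}_a(h)\ge t_a$.

*Proof of Theorem 3.1.* We work under $\mu^\circ$, and write $\mathbb E_a$ for expectation given $A=a$. Let $h^*$ be an optimal $\alpha$-fair rule, which exists by weak-* compactness. Let $t^*_a$ be its TPRs.

**Step 1** (Reducing to Rounded Tiltings). Fix $a$, and put $Q(h):=(\mathbb E_a[\bar S_yh(S)_y])_y$. For every $\lambda\ge0$,

$$\langle\lambda,Q(d^\lambda)\rangle=\mathbb E_a\max_y\lambda_y\bar S_y\ge\langle\lambda,Q(h_a^*)\rangle.$$

There are finitely many rounded tiltings. By separation, $Q(h_a^*)$ lies in the closed convex set $\mathrm{conv}\{Q(d^\lambda)\}-\mathbb R^k_{\ge0}$. Hence some mixture $d_a$ of rounded tiltings satisfies $Q(d_a)\ge Q(h^*_a)$.

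**Step 2** (Passing to Rank Rules). Let $g_a$ be the corresponding mixture of rank rules. By Eq. (1) and $s_y-r^{-2}\le\bar s_y\le s_y$,

$$\mathbb E_a[S_yg_a(S)_y]\ge\mathbb E_a[S_yh_a^*(S)_y]-r^{-2}\,\mathbb E_a[h_a^*(S)_y+\pi^2d_a(S)_y].$$

The shortfalls $\ell_{ay}:=(t^*_{ay}-\mathrm{TPR}_a(g)_y)_+$ therefore satisfy $\sum_yp_{y|a}\ell_{ay}\le11/r^2$.

**Step 3** (Relabeling). Put $\ell_y:=\max_a\ell_{ay}$, and apply Lemma 3.3 with $t_{ay}:=(t^*_{ay}-\ell_y)_+$. The resulting rule is polynomial and $\alpha$-fair, hence certified $\alpha$-fair. Its loss of utility is at most

$$\sum_yp_y\ell_y\le\sum_a\Big(\max_y\frac{p_y}{p_{y|a}}\Big)\sum_yp_{y|a}\ell_{ay}\le\frac{11\kappa}{r^2}.\qquad\square$$

## 4 Lower Bounds for Arbitrary Tests

**Theorem 4.1.** For every $\delta\in(0,1)$ there is $C$ such that the following holds. Let $r\ge1$ be an integer, $k\ge Cr^2$, $\kappa\ge4$, and $\theta:=\min\{1,\kappa/(Cr^2)\}$. Let $\mathcal W$ contain at most $(2k/(Cr^2))^r$ tests. Then there is a two-group problem $\mu$ with imbalance at most $\kappa$ such that:

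1. $\mu$ passes $\mathcal W$ and all tests of order $r$.
2. Under $\mu^\circ$, some $0$-fair rule has error at most $\delta\theta$.
3. Every rule $h$ has error at least $\theta(1-\delta-\Delta_\mu(h))$ under $\mu^\circ$.

The score can be taken to be absolutely continuous on each group.

In the construction, a score shortlists $K$ equally likely classes, and a hidden set of classes is valuable. If the true label is one of $W$ shortlisted valuable classes, it can be guessed with probability $1/W$. Under $\mu^\circ$, valuable labels nearly always occur with $W=1$. Under $\mu$, they nearly always occur with large $W$. A small family of tests cannot detect the difference without knowing the hidden set.

### 4.1 Hiding the Valuable Classes

**Lemma 4.2.** Let $M\ge16$ and $n\ge1$ be integers, and let $K:=M^2n^2+1$. There are distributions $\rho_0,\rho_1$ on $[K]$ with the same first $n$ moments such that $\rho_0(1)\ge1-8/M$, $\rho_1\le M\rho_0$, and $\rho_1$ is supported above $M$.

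Let $c\ge2$ and $b\ge2c$ be integers. Consider the $Kb$ classes $(i,l)\in[K]\times[b]$. A point $x\in[b]^K$ shortlists the classes $(i,x_i)$. Given sets $\omega_1,\dots,\omega_K\subset[b]$ of size $c$, define

$$V:=\{(i,l):l\in\omega_i\},\qquad z_i(x):=\mathbb 1[x_i\in\omega_i],\qquad W(x):=\sum_iz_i(x).$$

For $j\in\{0,1\}$, define a distribution $P_j$ on pairs $(x,i)$ as follows. Draw $W\sim\rho_j$, then draw $x$ uniformly subject to $W(x)=W$, and finally draw $i$ uniformly subject to $z_i(x)=1$.

Given $W$, the class $(i,x_i)$ is uniform on $V$. Also $P_1\le MP_0$, and

$$\sum_x\max_iP_1(x,i)=\mathbb E_{\rho_1}[1/W]\le1/M.\tag{2}$$

We regard $R:=P_1-P_0$ as a vector in $\mathbb R^{[b]^K\times[K]}$ with the standard inner product. Let $\mathcal L$ be the span of the functions $\phi(x,i)$ that, for each $i$, depend on at most $n$ coordinates of $x$.

**Lemma 4.3.** For every $M\ge16$ there is an integer $L\ge2$ such that the following holds for all $r\ge1$, with $n=Lr$. Let $\Pi$ be the orthogonal projection onto the span of $\mathcal L$ and any given $c^r$ or fewer functions. Then, for some choice of $\omega$,

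$$\|\Pi R\|_1\le\frac1{M|V|}.$$

### 4.2 Tests Fixed in Advance

*Proof of Theorem 4.1.* Choose an integer $M\ge16$ with $11/M<\delta$. Take $L$ from Lemma 4.3, and set

$$n:=Lr,\qquad C:=16M^3L^2,\qquad c:=\Big\lfloor\frac{k-2}{2K}\Big\rfloor,\qquad b:=2c.$$

Then $Cr^2\ge8MK$ and $c\ge k/(4K)\ge2k/(Cr^2)\ge2$. Besides the $Kb$ classes above, we have a filler class $0$ and a nonempty set $\mathcal C$ of remaining classes.

**Step 1** (A Population That Passes the Tests). With $\eta:=1/(MK)$, define the score

$$s(x):=\eta\sum_ie_{(i,x_i)}+(1-K\eta)e_0 .$$

Associate with each test $w$ the function

$$\bar w(x,i):=w(s(x))_{(i,x_i)}-w(s(x))_0.\tag{3}$$

It does not depend on $\omega$, and it lies in $\mathcal L$ if $w$ has order $r$. Apply Lemma 4.3 to $\{\bar w:w\in\mathcal W\}$, and put

$$D:=\Pi R,\qquad\xi(x):=\sum_i|D(x,i)|,\qquad\nu(x):=\max_iP_0(x,i).$$

Then $\sum_x\xi(x)\le1/(M|V|)$, and $P_0(x,i)=z_i(x)\nu(x)$.

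We specify a *hard population* by unnormalized masses. The score $s(x)$ has mass $\nu(x)+\xi(x)$, so the total mass is at most $2$. The mass of this score together with the label $(i,x_i)$ is

$$\eta\big(\nu(x)+\xi(x)+R(x,i)-D(x,i)\big),\tag{4}$$

and the remainder has label $0$.

These masses are valid. Indeed, $\nu+R\in[0,M\nu]$ and $\xi-D\in[0,2\xi]$, so each of the $K$ terms in Eq. (4) lies in $[0,(\nu+\xi)/K]$.

The calibrated twin omits $R-D$ from Eq. (4). The bias of a test $w$ is therefore proportional to $\langle R-\Pi R,\bar w\rangle$. This vanishes for $w\in\mathcal W$ and for all tests of order $r$. In particular, the population and its twin have the same class masses. For $y\in V$,

$$\frac\eta{|V|}\le\text{mass of class }y\le\Big(1+\frac1M\Big)\frac\eta{|V|}.\tag{5}$$

**Step 2** (TPRs on the Hard Population). Consider the rule that predicts the shortlisted valuable class when $W(x)=1$, and a class in $\mathcal C$ otherwise. On the twin, its TPR for every $y\in V$ is at least

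$$\rho_0(1)/(1+1/M)\ge1-9/M.\tag{6}$$

On the hard population itself, Eqs. (2), (4) and (5) bound the average TPR over $V$ of any rule $h$ by

$$\sum_x\sum_{i:z_i(x)=1}\big(P_1(x,i)+2\xi(x)\big)\,h(s(x))_{(i,x_i)}\le\frac3M.\tag{7}$$

**Step 3** (The Two Groups). Call a population *clean* if $S=e_Y$ on it. Clean populations pass every test. Put

$$\gamma:=\theta/M,\qquad q:=\theta\,\mathrm{Unif}(V)+(1-\theta)\,\mathrm{Unif}(\mathcal C).$$

Group 2 has probability $\gamma$. It is an equal mixture of the normalized hard population and a clean population with labels uniform on $\mathcal C$. Group 1 is clean, with label distribution $(1-\gamma)q+\gamma p_{\cdot|2}$. Every class has positive probability in both groups, and Claim 1 holds by Step 1.

We next bound the imbalance. Since $p_{y|1}\ge\gamma p_{y|2}$, we have $p_y\le(2-\gamma)p_{y|1}$. Moreover,

$$p=(1-\gamma)^2q+(2\gamma-\gamma^2)p_{\cdot|2}.\tag{8}$$

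The ratio $q_y/p_{y|2}$ is at most $2$ on $\mathcal C$. By Eq. (5), it is at most $4\theta MK\le\kappa/2$ on $V$. It is zero elsewhere. The imbalance is thus at most $2-\gamma+\kappa/2\le\kappa-\gamma$.

For Claim 2, use the rule from Step 2 on the hard part of group 2, and predict the true label on its clean part. Let $t$ be the resulting TPR vector under $\mu^\circ$. It equals one on $\mathcal C$, and is at least $1-9/M$ on $V$ by Eq. (6). On group 1, given the score $e_y$, predict $y$ with probability $t_y$ and a fixed class in $\mathcal C$ otherwise. This rule is $0$-fair under $\mu^\circ$. By Eq. (8), its error is at most $9\theta/M+2\gamma=11\theta/M$.

For Claim 3, Eq. (7) implies that the average TPR of $h$ over $V$ on group 1 is at most $3/M+\Delta_\mu(h)$. Group 1 is the same under $\mu$ and $\mu^\circ$. Each $y\in V$ has $\mathbb P(A=1,Y=y)\ge(1-2/M)\theta/|V|$. The error of $h$ is therefore at least $\theta(1-5/M-\Delta_\mu(h))$.

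Appendix B shows how to make the score continuous. $\square$

*Proof of Theorem 1.1.* The upper bound is Theorem 3.1 with $r=\lceil\sqrt{11\Lambda}\rceil$.

For the lower bound, apply Theorem 4.1 with $\delta=1/8$ and $r=\lfloor\sqrt{\Lambda/(8C)}\rfloor$, which is positive if $C_1\ge8C$. Then $\theta\ge\min\{1,8\epsilon\}>4\epsilon$. If $|\mathcal W|\le(16k/\Lambda)^r$, every certified $\alpha$-fair rule has error at least $3\theta/8$ under $\mu^\circ$. The optimal error is at most $\theta/8$, so the gap exceeds $\epsilon$. $\square$

*Proof of Corollary 1.2.* Apply Theorem 4.1 with $\delta/2$ in place of $\delta$, $\kappa=4$, and $r=\lfloor\sqrt{k/C}\rfloor$. By Claim 2, a plug-in optimal rule has error at most $\delta\theta/2$ under $\mu^\circ$. Claim 3 then gives $\Delta_\mu(h)\ge1-\delta$. $\square$

### 4.3 Tests Tailored to the Score Distribution

In the next result, the score distribution is fixed before the tests are chosen.

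**Theorem 4.4.** There is a universal $C'$ such that, for all integers $r\ge1$ and $k\ge C'r^4$, some law of $(S,A)$ with two identically distributed groups has the following property. For every family of at most $(2k/(C'r^4))^r$ tests, there is $v\in\{0,1\}^k$ for which every certified $0$-fair rule has utility at least $1/(C'r^2)$ below the $0$-fair optimum, both evaluated under $\mu^\circ$.

*Proof.* Take $M=16$, $n=Lr$, $C'=16M^4L^4$, $c=\lfloor(k-1)/K^2\rfloor$, and $b=Kc$. Since $C'r^4\ge4K^2$, we have $c\ge2k/(C'r^4)\ge2$.

On both groups, let $x$ be uniform on $[b]^K$. Its score $s(x)$ gives $\eta:=1/(2K)$ to each shortlisted class. The remaining half is spread evenly over the classes outside $[K]\times[b]$, one of which we call $0$.

Given the tests, define $\bar w$ by Eq. (3), take $\omega$ from Lemma 4.3, and let $v$ be the indicator of $V$. The optimal utility is $\eta\,\mathbb P(W\ge1)$. It is attained fairly by using the same rule on both groups.

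Let $h$ be certified $0$-fair. Fix $a$, and put $\bar h(x,i):=z_i(x)\,h_a(s(x))_{(i,x_i)}$. We claim that $\Pi\bar h=\bar h$.

Suppose instead that $D:=\bar h-\Pi\bar h\ne0$. Starting from $\mu^\circ$, add $\tau D(x,i)$ to the conditional probability of label $(i,x_i)$ on group $a$, and compensate on label $0$. For small $\tau>0$, this gives a valid law that passes the tests. It has the same base rates, because $D\perp\mathcal L$. The classes in $V$ have equal base rates, so the sum of their TPRs on group $a$ changes by a positive multiple of $\langle D,\bar h\rangle=\|D\|_2^2$. The other group is unchanged. Thus $h$ cannot be $0$-fair under both laws, which proves the claim.

By the claim and Eq. (2),

$$\langle P_0,\bar h\rangle=\langle P_1,\bar h\rangle-\langle\Pi R,\bar h\rangle\le2/M=1/8.$$

Since $\rho_0(1)\ge1/2$, it follows that $\mathbb E[\sum_i\bar h(x,i)\mid W=1]\le1/4$. Also $\mathbb P(W=1)=(1-1/K)^{K-1}\ge1/e$. Each group therefore loses utility at least $3\eta/(4e)\ge1/(8K)\ge1/(C'r^2)$. $\square$

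## 5 Conclusions and Limitations

In the many-class range of Theorem 1.1, label-free TPR parity requires $k^{\Theta(\sqrt{\kappa/\epsilon})}$ calibration tests fixed in advance. Rank rules attain this bound. Plug-in optimal rules need $2^{\Omega(\sqrt k)}$ tests even at constant imbalance.

These are population-level bounds on the number of tests, and do not bound running time or sample size. The constants are large, so the lower bounds say nothing about the class counts in the experiments of [1]. A logarithmic gap in the exponent remains when $k$ is close to $\kappa/\epsilon$. Theorem 4.4 concerns exact parity only, and we leave its analogue for constant disparity open. Neither lower bound applies to tests chosen after the final classifier is known, which would require returning to labeled data.

## A Omitted Proofs for Section 3

*Proof of Lemma 3.2.* Let $n=\lfloor r/2\rfloor$. Let $P$ be the Legendre polynomial of degree $n$ shifted to $[0,1]$, and let $z_1$ be its smallest zero.

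Bruns' inequality [15, Theorem 6.21.2] states that the largest zero of the unshifted polynomial is $\cos\vartheta$ with $0<\vartheta\le2\pi/(2n+1)$. By symmetry, $z_1=\sin^2(\vartheta/2)\le\pi^2/r^2$.

Let $F$ be the distribution function on $[0,1]$ with density proportional to $(P(z)/(z-z_1))^2$. Its degree is $2n-1\le r-1$. Since $P$ is orthogonal to $P(z)/(z-z_1)$, this distribution has mean $z_1$. Markov's inequality gives $z(1-F(z))\le z_1$. $\square$

*Proof of Lemma 3.3.* A matrix whose rows all equal $q\in\Delta_k$ produces the TPR vector $q$. Let $\bar t:=\max_at_a$, taken coordinate-wise. If $\|\bar t\|_1\le1$, use one such $q\ge\bar t$ on all groups.

Suppose now that $\|\bar t\|_1>1$. On each group with $\|t_a\|_1<1$, use the point $q\in\Delta_k$ on the segment from $t_a$ to $\bar t$. We show that every other group can attain $t_a$ exactly. All TPRs then lie between $\min_at_a$ and $\bar t$, which proves the lemma.

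The TPR vectors obtainable by relabeling $g_a$ form a compact convex set. It suffices to find, for each $\lambda\in\mathbb R^k$, a member $t$ with $\langle\lambda,t\rangle\ge\langle\lambda,t_a\rangle$. Let $j$ maximize $\lambda_j$.

- If $\lambda_j\le0$, send every output to $j$. This gives the value $\lambda_j\ge\lambda_j\|t_a\|_1\ge\langle\lambda,t_a\rangle$.
- If $\lambda_j>0$, keep the outputs $y$ with $\lambda_y>0$ and send the rest to $j$. This gives at least $\sum_y(\lambda_y)_+\mathrm{TPR}_a(g)_y\ge\langle\lambda,t_a\rangle$. $\square$

## B Omitted Proofs for Section 4

*Proof of Lemma 4.2.* Consider the $n+1$ nodes $M$ and $M^2i^2$, $i\in[n]$. Lagrange interpolation gives weights $a_u$ such that $f(0)=\sum_ua_uf(u)$ for all polynomials $f$ of degree at most $n$. We have $a_M>0$, and

$$|a_{M^2i^2}|=\frac1{Mi^2-1}\prod_{j\in[n]\setminus\{i\}}\frac{j^2}{|j^2-i^2|}=\frac1{Mi^2-1}\cdot\frac{2(n!)^2}{(n-i)!\,(n+i)!}\le\frac4{Mi^2}.$$

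The negative weights therefore have total absolute value at most $7/M$.

Writing $\delta_u$ for a point mass, the measures $\delta_0+\sum_{a_u<0}|a_u|\delta_u$ and $\sum_{a_u>0}a_u\delta_u$ have equal moments of orders $0,\dots,n$. Normalize them and shift them by one, obtaining $\rho$ and $\rho_1$ on $[K]$. Then $\rho(1)\ge1-7/M$, and $\rho_1$ is supported above $M$. Take $\rho_0:=(1-1/M)\rho+\rho_1/M$. $\square$

*Proof of Lemma 4.3.* Choose the sets $\omega_j$ independently and uniformly. Write $\mathbb E_x$ for the uniform average over $[b]^K$. Define

$$\chi_j(l):=\frac bc\mathbb 1[l\in\omega_j]-1,\qquad\chi_T(x):=\prod_{j\in T}\chi_j(x_j),\qquad\sigma(1):=1,\qquad\sigma(0):=-\frac c{b-c}.$$

Under either $P_0$ or $P_1$, the coordinates of $x$ are independent given $(z,i)$. Coordinate $j$ has density $1+\sigma(z_j)\chi_j$ relative to the uniform distribution. Expanding the product gives

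$$R(x,i)=b^{-K}\sum_{T\subseteq[K]}a_{i,T}\,\chi_T(x),$$

where

$$a_{i,T}:=\frac1K\sum_{W=1}^K(\rho_1(W)-\rho_0(W))\;\mathbb E\Big[\prod_{j\in T}\sigma(z_j)\,\Big|\,z_i=1,\ \|z\|_1=W\Big].$$

Here $z$ is uniform on $\{0,1\}^K$ subject to the conditioning. These coefficients do not depend on $\omega$, and $|a_{i,T}|\le2/K$ because $|\sigma|\le1$.

The conditional probability that $d$ specified coordinates other than $i$ all equal one is $\binom{W-1}d/\binom{K-1}d$. The conditional expectation above is therefore a polynomial in $W$ of degree at most $|T|$. By moment matching, $a_{i,T}=0$ for $|T|\le n$. Each $\chi_j$ has mean zero over $[b]$, so $R\perp\mathcal L$ for every $\omega$.

We now average over $\omega$. The random vector $\chi_j\in\mathbb R^b$ has mean zero and covariance

$$\beta b\,(I-\mathbf 1\mathbf 1^\top/b),\qquad\beta:=\frac{b-c}{c(b-1)}\le\frac1c.$$

For $f:[b]^K\to\mathbb R$, let $f_T$ be obtained by centering $f$ in each coordinate in $T$ and averaging over the others. The functions $f_T$ are orthogonal and sum to $f$. By independence of the $\omega_j$, the variables $\mathbb E_x[f\chi_T]$ are orthogonal for distinct $T$, and

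$$\mathbb E_\omega\big(\mathbb E_x[f\chi_T]\big)^2=\beta^{|T|}\,\mathbb E_xf_T^2.$$

Cauchy–Schwarz over $i$ now gives, for every fixed function $\phi(x,i)$,

$$\mathbb E_\omega\langle R,\phi\rangle^2\le K\sum_i\frac4{K^2}\,c^{-n}\,\mathbb E_x\phi(x,i)^2=\frac{4c^{-n}}{Kb^K}\|\phi\|_2^2.$$

The orthogonal complement of $\mathcal L$ in the range of $\Pi$ has dimension at most $c^r$. Summing over an orthonormal basis of it yields

$$\mathbb E_\omega\|\Pi R\|_1^2\le Kb^K\,\mathbb E_\omega\|\Pi R\|_2^2\le4c^{r-n}.$$

Choose $L\ge4$ so that $2M(M^2n^2+1)\le2^{n/4-1}$ for all $n\ge L$. Since $r\le n/2$ and $c\ge2$, some $\omega$ satisfies

$$\|\Pi R\|_1\le2c^{-n/4}\le\frac1{MKc}=\frac1{M|V|}.\qquad\square$$

*Continuous scores in Theorem 4.1.* Let $U$ be independent and uniform on $\Delta_k$, and fix $\tau\in(0,\eta/2)$. For each test $w$, put $w^\tau(s):=\mathbb E\,w((1-\tau)s+\tau U)$. This operation preserves order.

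Construct $\mu$ for the tests $\{w^\tau:w\in\mathcal W\}$. Set $S':=(1-\tau)S+\tau U$. Let $Y'=Y$ with probability $1-\tau$, and otherwise draw $Y'$ from $U$. Then $S'$ is absolutely continuous on each group, and

$$\mathbb E[\langle w(S'),e_{Y'}-S'\rangle\mid A]=(1-\tau)\,\mathbb E[\langle w^\tau(S),e_Y-S\rangle\mid A].$$

Claim 1 is therefore preserved. Applying the same transformation to $\mu^\circ$ gives the new calibrated twin.

Averaging over $U$ turns any rule on $S'$ into a rule on $S$. Conversely, $S$ can be recovered from $S'$ by rounding, because its coordinates lie in $\{0,\eta,1-1/M,1\}$. Corresponding rules have joint laws of group, label, and prediction within $\tau$ in total variation.

All group–class probabilities in the construction are bounded below in terms of $k$, $M$, and $\theta$ alone. Hence errors, TPRs, and imbalance change by $o(1)$ as $\tau\to0$, uniformly over rules and tests. Lemma 3.3 restores exact parity in Claim 2 at a cost of $o(1)$. Since $11/M<\delta$ and the imbalance was at most $\kappa-\gamma$, all conclusions hold for small enough $\tau$. $\square$
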